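\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bfE}{\mathbf E}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\curl}{\nabla\times}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact worst-case convergence of overlapping Schwarz methods without cross points for damped Maxwell equations, and a faster iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-case convergence of Schwarz methods for Maxwell}
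\institute{}
\maketitle

\begin{abstract}
One-level Schwarz methods for the time-harmonic Maxwell equations are observed to scale well when the wave number $k=k_r+\imath k_d$ has a positive imaginary part. Modal analysis describes this in straight homogeneous waveguides. We determine exactly what absorption guarantees when no modes are available. We allow any bounded Lipschitz domain with conducting walls, any bounded real symmetric coefficients $\varepsilon,\mu\ge I$, any passive transmission conditions, and any decomposition with overlap $\delta$ and no cross points. With $\eta=k_d\delta$, the spectrum of the Schwarz iteration lies in the set $\{|1-\lambda|+|1+\lambda|\ge2|\lambda|\cosh\eta\}$, which is optimal. The worst-case GMRES convergence factor over this class is exactly
\[
\rho(\eta)=\sum_{m\ \rm odd}e^{-\eta m^2}\Big/\sum_{m\ \rm even}e^{-\eta m^2}<1 .
\]
The upper bound extends to the ORAS preconditioner for edge elements on shape-regular meshes, with a reduced value of $\eta$. As $\eta\to0$ one has $1-\rho(\eta)\sim4e^{-\pi^2/(4\eta)}$, so the worst-case iteration count is exponential in $1/\eta$. We then remove this barrier. We construct an iteration that uses the same local solves, admits cross points, and contracts by a factor $1-c\eta^2$ when $|k|\delta\ge1$ and $\eta\le1$. Extra damping in the local problems improves the factor to $1-c\eta$.
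\keywords{Maxwell's equations \and Schwarz methods \and Weak scalability \and GMRES \and Absorption \and Passive transmission conditions \and Edge elements}
\end{abstract}

\section{Introduction}

Discretizations of the time-harmonic Maxwell equations at high frequency give large indefinite linear systems. A widely used solver is GMRES with the one-level optimized restricted additive Schwarz (ORAS) preconditioner \cite{SGT}. It has no coarse space, so information travels by one subdomain per iteration. An iteration count independent of the number $N$ of subdomains of fixed size, a property called weak scalability, can therefore be expected only if waves decay. For a wave number $k=k_r+\imath k_d$, the basic question is what rate of convergence a given damping $k_d$ ensures, uniformly in $N$ and $k_r$.

One approach is separation of variables. Bootland, Dolean, Kyriakis and Pestana \cite{BDKP} computed the limiting spectrum of the Schwarz iteration on strips in one and two dimensions, and Gander and Zhang \cite{GZ} studied the effect of physical damping by Fourier analysis. Our starting point is the work of Dolean, Tonnoir and Tournier \cite{DTT}. For Maxwell's equations in a straight homogeneous guide of any cross-section, they reduce the stationary iteration to one block Toeplitz matrix per mode. Their ORAS experiments show that damping influences scalability much more than the cross-section or the transmission condition does. This suggests a bound that depends on the damping and on neither of the other two. Modal analysis does not provide one for GMRES, for the discrete problem, or for a guide that is bent, branched or inhomogeneously filled.

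In general geometries, the available GMRES bounds mostly come from the field of values. For the symmetrized variant of ORAS applied to the Helmholtz equation, Graham, Spence and Zou \cite{GSZ} obtain robustness when the product of $k_d$ and the overlap $\delta$ is large enough; see \cite{BCNT} for an abstract version. The two-level theory for Maxwell's equations in \cite{BDGST} gives robustness when $k_d$ is comparable to $k_r$. Without absorption, convergence has been related to impedance-to-impedance maps \cite{GGGLS,GGS}, and proved for nontrapping Helmholtz problems with perfectly matched layers (PMLs) on a fixed decomposition \cite{GGGLS2}. Cen, Gong, Spence and Yu \cite{CGSY} recently extended the first of these theories to heterogeneous Maxwell problems. Their estimates are conditional on bounds for the impedance-to-impedance maps and, after discretization, on the convergence of these maps.

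We look instead for the exact worst case. We consider Lipschitz domains with conducting walls and impedance ports away from the overlaps, coefficients $\varepsilon,\mu\ge I$, and partitions of unity with gradients $O(1/\delta)$. The transmission conditions need only be \emph{passive}, that is, they must not create energy. Let $\cS$ be the Schwarz iteration operator. On the overlap of two subdomains, the equation $(I-\tau\cS)f=g$ becomes two uncoupled Maxwell problems after a $2\times2$ change of unknowns. It can then be tested with a matrix-valued exponential weight, and the absorption pays for this weight whenever $\tau$ lies in an ellipse with foci $\pm1$. Scalar weights of this kind go back to Combes and Thomas \cite{CT} and Agmon \cite{Agmon}, and the use of adapted test functions is in the spirit of T-coercivity \cite{BCZ}. With $\eta=k_d\delta$, our contributions are the following.

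\begin{itemize}
\item Without cross points, the spectrum of $\cS$ lies in an explicit set $\cK_\eta$ (Theorem~\ref{thm:spec}), and $n$ steps of GMRES reduce the residual by a factor $Cn\rho(\eta)^n$ (Theorem~\ref{thm:gmres}). Both bounds are independent of $N$, $k_r$, the geometry, the medium and the transmission conditions.
\item These bounds hold for ORAS with edge elements and a smaller $\eta$. For lowest-order elements and, for instance, parallel planar interfaces, one may take $\eta=k_d\delta/(1+C_0|k|h)$. Here $C_0$ depends on the shape of the elements and on upper bounds for $\varepsilon,\mu$.
\item At the continuous level, $\cK_\eta$ and $\rho(\eta)$ are optimal (Theorem~\ref{thm:sharp}). They are attained as $k_r\to\infty$ by impedance conditions in a guide with two thin high-contrast layers, and by conducting conditions in an empty guide. With threefold overlaps, weak scalability can fail (Proposition~\ref{prop:triple}).
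\item For $\eta\le1$ and $|k|\delta\ge1$, a different use of the same local solves gains one digit every $O(\eta^{-2})$ iterations, on any cover of bounded multiplicity (Theorem~\ref{thm:fast}). With additional local damping, $O(\eta^{-1})$ iterations suffice.
\end{itemize}

In short, the attenuation across one overlap determines the worst case of the standard method, at a cost of order $e^{\pi^2/(4\eta)}$ iterations per digit for small $\eta$. This cost comes from the way the local solutions are combined, and it can be avoided.

Section~\ref{sec:energy} contains the two energy estimates on which everything rests. Section~\ref{sec:DD} analyzes the Schwarz algorithm and proves that the bounds are sharp. Section~\ref{sec:fast} presents the new iteration.

\section{Energy estimates in an absorbing medium}\label{sec:energy}

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain and let $k=k_r+\imath k_d$ with $k_r,k_d>0$. The coefficients $\varepsilon,\mu$ are measurable real symmetric matrix fields with $I\le\varepsilon,\mu\le c_*I$. The lower bound normalizes the wave speed to be at most one. We consider
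\[
\curl(\mu^{-1}\curl\bfE)-k^2\varepsilon\bfE=-\imath k\,\mathbf J\quad\text{in }\Omega,
\]
with an impedance condition on a possibly empty set of ports $\Sigma\subset\partial\Omega$ and the perfect electric conductor (PEC) condition $\bfE\times\mathbf n=0$ elsewhere. Let $V$ be the space of fields in $H(\mathrm{curl};\Omega)$ that satisfy the PEC condition and have a tangential trace $u_T$ in $L^2(\Sigma)$. After division by $-\imath k$, the problem is to find $\bfE\in V$ such that
\begin{equation}\label{eq:pb}
a(\bfE,v):=a_\Omega(\bfE,v)+\int_\Sigma\bfE_T\cdot\bar v_T=F(v)\qquad\forall v\in V,
\end{equation}
where, for $D\subset\Omega$,
\[
a_D(u,v)=\int_D\frac{\imath}{k}\,\mu^{-1}\curl u\cdot\curl\bar v-\imath k\,\varepsilon u\cdot\bar v .
\]
The Hermitian part of $a_D$ is $k_d$ times the usual energy inner product:
\[
\langle u,v\rangle_D=k_d\int_D|k|^{-2}\mu^{-1}\curl u\cdot\curl\bar v+\varepsilon u\cdot\bar v,
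\qquad\|u\|_D^2=\re a_D(u,u).
\]
We assume that $F$ is bounded for $\|\cdot\|_\Omega$. With $\bfH_u=|k|^{-1}\mu^{-1}\curl u$ and $\|\cdot\|_{0,D}$ the $L^2$ norm, we have
\begin{equation}\label{eq:L2}
2\|u\|_{0,D}\|\bfH_u\|_{0,D}\le\|u\|_{0,D}^2+\|\bfH_u\|_{0,D}^2\le k_d^{-1}\|u\|_D^2 .
\end{equation}

\paragraph{Discrete setting.}
We treat the continuous and discrete problems together. In the discrete case, $V$ is the N\'ed\'elec space of the first kind, of fixed order, on a shape-regular tetrahedral mesh of size $h$. All subdomains are unions of elements, and $\Sigma$ is a union of faces. Each basis function $w_i$ is mapped from the reference element and is attached to an edge, a face or an element, whose barycenter $x_i$ we call its node. In the continuous case we set $h=0$.

In the discrete case, all constants may depend on the shape regularity, the order and $c_*$. In the continuous case they do not depend on $c_*$.

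\begin{definition}[Multipliers]
For a Lipschitz function $\psi$, set $[\psi]u=\psi u$ in the continuous case and $[\psi]\sum_iu_iw_i=\sum_i\psi(x_i)u_iw_i$ in the discrete case. For real $\psi$, define the commutator
\[
c_D^\psi(u,v)=a_D([\psi]u,v)-a_D(u,[\psi]v).
\]
\end{definition}

In both cases $[\psi][\psi']=[\psi\psi']$ and $[1]=I$. A matrix of functions acts in the same way on a vector of fields.

\begin{lemma}[Bounds for multipliers]\label{lem:mult}
One has
\begin{align}
\|[\psi]u\|_D&\le C\big(\|\psi\|_\infty+|k|^{-1}\|\nabla\psi\|_\infty\big)\|u\|_D,\label{eq:mult}\\
|c_D^\psi(u,v)|&\le C\,(1+|k|h)\,k_d^{-1}\|\nabla\psi\|_\infty\|u\|_D\|v\|_D.\label{eq:comm}
\end{align}
\end{lemma}

\begin{proof}
In the continuous case, $\curl(\psi u)=\psi\curl u+\nabla\psi\times u$. This gives \eqref{eq:mult}. It also gives $|c_D^\psi(u,v)|\le\int_D|\nabla\psi|(|u||\bfH_v|+|\bfH_u||v|)$, and \eqref{eq:comm} follows from \eqref{eq:L2}.

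In the discrete case, scaling to the reference element shows that, on each element $K$ of diameter $h_K$,
\begin{equation}\label{eq:scal}
\|[\psi]u\|_{0,K}+h_K\|\curl[\psi]u\|_{0,K}\le C\|\psi\|_{\infty,K}\|u\|_{0,K}.
\end{equation}
Let $\psi_K$ be a value of $\psi$ on $K$, and write $[\psi]u=\psi_Ku+r$ with $r=[\psi-\psi_K]u$. On $K$, the function $|\psi-\psi_K|$ is at most $2\|\psi\|_\infty$ and at most $h_K\|\nabla\psi\|_{\infty,K}$. Hence \eqref{eq:scal} yields \eqref{eq:mult}, as well as
\begin{equation}\label{eq:rem}
|a_K(r,v)|+|a_K(v,r)|\le C(1+|k|h)\,k_d^{-1}\|\nabla\psi\|_{\infty,K}\|u\|_K\|v\|_K .
\end{equation}
Since $c_K^\psi=c_K^{\psi-\psi_K}$, summing over the elements proves \eqref{eq:comm}. \qed
\end{proof}

Now let $\varphi:\overline D\to[0,1]$ be Lipschitz with $|\nabla\varphi|\le1/\delta$. Throughout the paper, the \emph{attenuation} $\eta$ is any positive number such that
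\begin{equation}\label{eq:eta}
\eta\le
\begin{cases}
k_d\delta&\text{in the continuous case},\\[2pt]
\dfrac{k_d\delta}{1+C_0|k|h}&\text{for lowest order and elementwise affine }\varphi,\\[8pt]
\dfrac{k_d\delta}{C_0(1+|k|h)}&\text{in the other discrete cases}.
\end{cases}
\end{equation}
The constant $C_0\ge1$ is fixed by the next lemma. In every case, $(1+|k|h)/(k_d\delta)\le1/\eta$ and $1/(|k|\delta)\le1/\eta$.

\begin{lemma}[Weighted coercivity]\label{lem:weight}
For a suitable $C_0$ and all $0\le\xi<\eta$,
\[
\re a_D\big(u,[e^{\pm2\xi\varphi}]u\big)\ge e^{-2\xi}\,(1-\xi/\eta)\,\|u\|_D^2 .
\]
No boundary condition is imposed on $u$.
\end{lemma}

\begin{proof}
Let $\psi=e^{\pm2\xi\varphi}$, so that $\psi\ge e^{-2\xi}$ and $|\nabla\psi|\le2\xi\psi/\delta$.

\smallskip\noindent\textbf{Continuous case.}
Let $w$ be the integrand of $\|u\|_D^2$. By the pointwise form of \eqref{eq:L2},
\[
\re a_D(u,\psi u)\ge\int_D\psi w-|\nabla\psi||u||\bfH_u|\ge\Big(1-\frac{\xi}{k_d\delta}\Big)\int_D\psi w .
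\]

\smallskip\noindent\textbf{Discrete case.}
Take $\psi_K=\max_K\psi$, $g=2\xi\psi_K/\delta$ and $r=[\psi-\psi_K]u$. Since $\re a_K(u,[\psi]u)=\psi_K\|u\|_K^2+\re a_K(u,r)$, it suffices to prove
\begin{equation}\label{eq:goal}
|a_K(u,r)|\le\psi_K\,(\xi/\eta)\,\|u\|_K^2 .
\end{equation}
In the third case of \eqref{eq:eta}, this follows from \eqref{eq:rem}, because $|\nabla\psi|\le g$ on $K$.

In the second case, let $\psi_1$ be the first-order Taylor polynomial of $\psi-\psi_K$ at a point where the maximum is attained. Then $|\nabla\psi_1|\le g$ and $|\psi_1|\le gh_K$. Since $\xi\le|k|\delta$, we also have $|\psi-\psi_K-\psi_1|\le g|k|h_K^2$. Let $u_K$ be the mean of $u$ on $K$. A lowest-order field has the form $\mathbf a+\mathbf b\times x$, so
\[
\|u-u_K\|_{0,K}\le Ch_K\|\curl u\|_{0,K}\le C|k|h\|\bfH_u\|_{0,K}.
\]
By the midpoint rule, $[\psi_1]u_K$ and $\psi_1u_K$ have the same edge circulations. Their curls are constant and have the same face fluxes, so both equal $\nabla\psi_1\times u_K$. We apply \eqref{eq:scal} to $[\psi_1](u-u_K)$ and to $[\psi-\psi_K-\psi_1]u$, and obtain
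\[
\|\curl r\|_{0,K}\le g\|u\|_{0,K}+Cg|k|h\big(\|u\|_{0,K}+\|\bfH_u\|_{0,K}\big).
\]
Moreover $\|r\|_{0,K}\le Cgh\|u\|_{0,K}$. By \eqref{eq:L2},
\[
|a_K(u,r)|\le\|\bfH_u\|_{0,K}\|\curl r\|_{0,K}+c_*|k|\|u\|_{0,K}\|r\|_{0,K}
\le\frac{g\,(1+C|k|h)}{2k_d}\|u\|_K^2,
\]
which gives \eqref{eq:goal}. \qed
\end{proof}

\begin{remark}[Conductivity]
At the continuous level, both proofs remain valid if $-\imath k\varepsilon$ is replaced by any bounded matrix field whose Hermitian part is at least $k_dI$, with $\|u\|_D^2=\re a_D(u,u)$. This covers a real frequency $k_r\ge k_d$ and a bounded variable conductivity $\sigma_e\ge3k_d\varepsilon$, for which the coefficient is $(k_r^2\varepsilon+\imath k_r\sigma_e)/(\imath k)$.
\end{remark}

\section{Domain decomposition algorithm}\label{sec:DD}

Let $\Omega_1,\dots,\Omega_N$ be Lipschitz open sets whose union is $\Omega$. The interface $\Gamma_j$ is the closure of $\partial\Omega_j\cap\Omega$. The overlaps are the nonempty sets $O_{jl}=\Omega_j\cap\Omega_l$ with $j\ne l$, and we assume that their closures do not meet $\overline\Sigma$. We fix Lipschitz functions $\chi_j$ on $\overline\Omega$ such that
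\begin{equation}\label{eq:pou}
0\le\chi_j\le1,\qquad\sum_j\chi_j=1,\qquad\chi_j=0\text{ in }\Omega\setminus\Omega_j,\qquad|\nabla\chi_j|\le\Lambda/\delta .
\end{equation}
In the continuous case we also require $\chi_j=0$ near $\Gamma_j$. Each $\chi_j$ is locally equal to $0$ or $1$ near the ports, so the port terms never contribute to a commutator.

\begin{definition}[No cross points]\label{def:nocross}
The decomposition has \emph{no cross points and overlap $\delta$} if the following two conditions hold.
\begin{enumerate}
\item[(i)] No point belongs to three of the sets $\overline\Omega_j$.
\item[(ii)] Each overlap carries a Lipschitz function $\varphi:\overline O_{jl}\to[0,1]$ with $|\nabla\varphi|\le1/\delta$, equal to $0$ on $\Gamma_{jl}:=\Gamma_j\cap\overline O_{jl}$ and to $1$ on $\Gamma_{lj}$.
\end{enumerate}
\end{definition}

Condition (ii) holds if distinct interfaces are at distance at least $\delta$. Under (i), the overlaps have disjoint closures and $\Gamma_j=\bigcup_l\Gamma_{jl}$. Slices of a bent guide are admissible, and so are decompositions of networks with junctions and loops. A subdomain may have any number of neighbors.

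\subsection{Transmission conditions}

Let $V_j^0\subset V$ consist of the fields that vanish outside $\Omega_j$ and, in the continuous case, near $\Gamma_j$. In the discrete case, $V_j^0$ is spanned by the basis functions with nodes in $\overline\Omega_j\setminus\Gamma_j$.

\begin{definition}[Passive transmission condition]
A transmission condition consists of a space $V_j\supset V_j^0$ and a sesquilinear form $t_j$ on $V_j$ such that $t_j(u,v)=0$ whenever $v\in V_j^0$. The elements of $V_j$ are $H(\mathrm{curl})$ fields, respectively finite element fields, on $\Omega_j$ that satisfy on $\partial\Omega$ the conditions defining $V$. The local form is
\[
a_j(u,v)=a_{\Omega_j}(u,v)+\int_{\Sigma\cap\partial\Omega_j}u_T\cdot\bar v_T+t_j(u,v).
\]
The condition is \emph{passive} if $\re t_j(u,u)\ge0$ for all $u\in V_j$, and if $V_j$ is complete and $t_j$ is bounded for the norm $(\re a_j(u,u))^{1/2}$.
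\end{definition}

By the Lax--Milgram lemma, local problems with passive conditions are well posed. The form $t_j$ may be nonlocal and non-Hermitian.

\paragraph{Impedance and PEC conditions.}
The standard impedance condition corresponds to $t_j(u,v)=\int_{\Gamma_j}u_T\cdot\bar v_T$ on fields with square-integrable tangential trace. It is passive, and stays so after multiplication by a number with positive real part. The PEC condition of the classical Schwarz method is passive too. There $t_j=0$, and $V_j$ is restricted by $u\times\mathbf n=0$ on $\Gamma_j$.

\paragraph{PML conditions.}
Consider a cross-section of a straight guide with $\varepsilon=\mu=I$, and a PML of width $\ell$ and stretch $1+\imath\sigma$, $\sigma>0$. The symbols computed in \cite[\S3.1]{DTT}, divided by $-\imath k$, show that $t_j$ is diagonal on the orthogonal modal traces, with entries
\[
\Big(\frac\beta k\Big)^{\pm1}\frac{1+R}{1-R},\qquad R=e^{2\imath\beta(1+\imath\sigma)\ell}.
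\]
Here $\beta$ is the axial wave number. It lies in the first quadrant, and $\im\beta^2=2k_rk_d$. It follows that
\[
|R|\le e^{-2\ell\min(1,\sigma)\sqrt{2k_rk_d}},\qquad
\cos\arg\frac\beta k\ge\frac{\min(k_r,k_d)}{|k|}.
\]
Since $|\sin\arg\frac{1+R}{1-R}|\le2|R|$, all entries have nonnegative real part as soon as
\[
2\ell\min(1,\sigma)\sqrt{2k_rk_d}\ \ge\ \log\frac{2|k|}{\min(k_r,k_d)} .
\]
For fixed $k_d$, any fixed PML is therefore passive at high frequency. We do not claim passivity for every truncated or discretized PML.

\subsection{The Schwarz operator}

In this subsection and the next, the decomposition has no cross points and overlap $\delta$, and the transmission conditions are passive. Constants may depend on $\eta$ and $\Lambda$.

Let $X=\prod_jV_j^*$, where $V_j^*$ is the space of antilinear forms on $V_j$ that are bounded for $\|\cdot\|_{\Omega_j}$. It is a Hilbert space for the norm $\|f\|_X^2=\sum_j\|f_j\|^2$. Each $f\in X$ defines a global source $\Pi f$, given by $(\Pi f)(v)=\sum_jf_j([\chi_j]v)$. For example, a current $\mathbf J\in L^2(\Omega)^3$ is represented by its restrictions to the subdomains.

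\begin{definition}[Preconditioner and iteration operator]
For $f\in X$, let $u_j\in V_j$ solve $a_j(u_j,v)=f_j(v)$ for all $v\in V_j$. We set
\begin{equation}\label{eq:S}
M^{-1}f=\sum_j[\chi_j]u_j\in V,\qquad
(\cS f)_j(v)=-\sum_lc_{O_{jl}}^{\chi_j}(u_j-u_l,v).
\end{equation}
\end{definition}

Write $\|\bu\|^2=\sum_j\|u_j\|_{\Omega_j}^2$. Since the overlaps are disjoint, \eqref{eq:comm} and passivity give
\begin{equation}\label{eq:Sbound}
\|\cS f\|_X\le C\|\bu\|\le C\|f\|_X .
\end{equation}
In the discrete case, let $A$ and $A_j$ be the matrices of $a$ and $a_j$, let $R_j$ be the restriction to the unknowns of $V_j$, and let $D_j=\diag(\chi_j(x_i))$. Then
\[
M_{ORAS}^{-1}=\sum_jR_j^TD_jA_j^{-1}R_j .
\]

\begin{proposition}[Propagation of residuals]\label{prop:res}
For all $f\in X$,
\[
\Pi\cS f=\Pi f-a(M^{-1}f,\cdot).
\]
In the discrete case, the map $\mathcal Rb=(R_jb)_j$ satisfies $\cS\mathcal R=\mathcal R(I-AM_{ORAS}^{-1})$.
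\end{proposition}

\begin{proof}
Let $v\in V$. Then $[\chi_j]v\in V_j^0$. Moreover, $\chi_j=1$ in $\Omega_j$ outside the overlaps, and $\chi_l=1-\chi_j$ on $O_{jl}$. Hence
\[
(\Pi f)(v)-a(M^{-1}f,v)=-\sum_jc_{\Omega_j}^{\chi_j}(u_j,v)=-\sum_{j<l}c_{O_{jl}}^{\chi_j}(u_j-u_l,v).
\]
The last expression is $(\Pi\cS f)(v)$. In the discrete case, take $f=\mathcal Rb$, for which $\Pi f=b$, and $v=R_j^Tv_j$. This field vanishes on every overlap not contained in $\Omega_j$, so the expression equals $(\cS f)_j(v_j)$. \qed
\end{proof}

Thus $\cS$ propagates the residuals of the parallel Schwarz method, written in correction form as in \cite{SGT,GGS}. Right-preconditioned GMRES solves $(I-\cS)y=f$, where $\Pi f=F$, and returns $\bfE^n=M^{-1}y^n$. Its residuals satisfy
\[
\|r^n\|_X=\min\{\|p(\cS)r^0\|_X:\ \deg p\le n,\ p(1)=1\}.
\]
Proposition~\ref{prop:res} gives $a(\bfE-\bfE^n,\cdot)=\Pi r^n$, and hence $\|\bfE-\bfE^n\|_\Omega\le C\|r^n\|_X$.

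\subsection{Analysis of the Schwarz algorithm}

We first locate the spectrum and bound the resolvent. A conformal map then turns this bound into a GMRES estimate. For $\xi>0$, define
\begin{align*}
\cE_\xi&=\{\tau\in\mathbb C:\ |1-\tau|+|1+\tau|<2\cosh\xi\},\\
\cK_\xi&=\{\lambda\in\mathbb C:\ |1-\lambda|+|1+\lambda|\ge2|\lambda|\cosh\xi\}.
\end{align*}
The ellipse $\cE_\xi$ has semi-axes $\cosh\xi$ and $\sinh\xi$, and its boundary is $\{\cos(t+\imath\xi):t\in\mathbb R\}$. A number $\lambda\ne0$ lies in $\cK_\xi$ exactly when $1/\lambda\notin\cE_\xi$. In particular, $1\notin\cK_\xi$.

\subsubsection{Spectrum and resolvent}

\begin{theorem}[Spectral inclusion]\label{thm:spec}
Assume that the decomposition has no cross points and overlap $\delta$, that the transmission conditions are passive, and that $\eta$ satisfies \eqref{eq:eta}. Then, in both the continuous and the discrete case, the spectrum of $\cS$ is contained in $\cK_\eta$. Moreover,
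\begin{equation}\label{eq:resolvent}
\|(I-\tau\cS)^{-1}\|\le\frac{C(\eta,\Lambda)}{\eta-\xi}\qquad\text{for }\tau\in\partial\cE_\xi,\quad\eta/2\le\xi<\eta .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\tau\in\cE_\eta$ and $f\in X$. Let $g=(I-\tau\cS)f$, and let $\bu=(u_j)$ be the local solutions for $f$. By \eqref{eq:S}, for every $\bv\in\prod_jV_j$,
\begin{equation}\label{eq:coupled}
\sum_ja_j(u_j,v_j)+\tau\sum_{j<l}c_{O_{jl}}^{\chi_j}(u_j-u_l,v_j+v_l)=\sum_jg_j(v_j).
\end{equation}
We construct a test function for which the left-hand side controls $\|\bu\|^2$.

\smallskip\noindent\textbf{Step 1: decoupling on an overlap.}
On $O=O_{jl}$, write $u=(u_j,u_l)^t$, $v=(v_j,v_l)^t$ and $\chi=\chi_j$. Extend $a_O$ to such pairs by summing over the two components. Then $a_O(\mathsf Cu,v)=a_O(u,\mathsf C^*v)$ for every constant $2\times2$ matrix $\mathsf C$. Set
\[
\mathsf J=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad\mathsf L(x)=I+\tau\chi(x)\mathsf J .
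\]
Since $\mathsf J^2=0$, we have $\mathsf L^{-1}=I-\tau\chi\mathsf J$, and the term in $\tau^2$ vanishes in the expansion
\begin{equation}\label{eq:decouple}
a_O([\mathsf L]u,[\mathsf L^{-*}]v)=a_O(u,v)+\tau\,c_O^\chi(u_j-u_l,v_j+v_l).
\end{equation}
The right-hand side is exactly the volume contribution of $O$ to \eqref{eq:coupled}.

\smallskip\noindent\textbf{Step 2: the values of the weight on the interfaces.}
On $\Gamma_{jl}$ we have $\mathsf L=I$, and on $\Gamma_{lj}$ we have $\mathsf L=\mathsf L_1:=I+\tau\mathsf J$. For $\alpha>0$, let
\[
\Theta_0=\diag(\alpha,1),\qquad\Theta_1=\mathsf L_1^{-*}\diag(1,\alpha)\,\mathsf L_1^{-1},\qquad
\mathsf L_1^{-1}=\begin{bmatrix}1-\tau&\tau\\-\tau&1+\tau\end{bmatrix}.
\]
Both $\Theta_0$ and $\Theta_1$ are Hermitian positive definite with determinant $\alpha$. By simultaneous diagonalization, there are $\xi\ge0$ and an invertible matrix $\mathsf U$ such that
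\[
\Theta_0=\mathsf U^*\mathsf U,\qquad\Theta_1=\mathsf U^*\diag(e^{2\xi},e^{-2\xi})\,\mathsf U .
\]
The number $\xi$ is given by
\begin{equation}\label{eq:trace}
2\cosh2\xi=\operatorname{tr}(\Theta_0^{-1}\Theta_1)=2|\tau|^2+\alpha^{-1}|1-\tau|^2+\alpha|1+\tau|^2 .
\end{equation}
If $\tau\ne\pm1$, choose $\alpha=|1-\tau|/|1+\tau|$. Adding $2$ to \eqref{eq:trace} then gives $4\cosh^2\xi=(|1-\tau|+|1+\tau|)^2$, that is,
\begin{equation}\label{eq:xi}
2\cosh\xi=|1-\tau|+|1+\tau| .
\end{equation}
Hence $\xi<\eta$. If $\tau=1$ or $\tau=-1$, choose $\alpha$ small enough, respectively large enough, that \eqref{eq:trace} gives $\xi<\eta$. We use the same $\alpha$ on all overlaps.

\smallskip\noindent\textbf{Step 3: the test function.}
On each overlap, define
\[
\Psi=\diag(e^{2\xi\varphi},e^{-2\xi\varphi}),\qquad\mathsf W=\mathsf L^*\mathsf U^*\Psi\,\mathsf U\mathsf L,\qquad v=[\mathsf W]u .
\]
Outside the overlaps, put $v_j=u_j$. By Step 2,
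\[
\mathsf W=\diag(\alpha,1)\ \text{ on }\Gamma_{jl},\qquad\mathsf W=\diag(1,\alpha)\ \text{ on }\Gamma_{lj}.
\]
In the continuous case, we may assume that these identities hold in a neighborhood of the interfaces. Indeed, $\chi$ is constant there. The function $\varphi$ can be truncated to be constant there at the cost of an arbitrarily small decrease of $\delta$ and $\eta$, and the final estimate passes to the limit.

It follows that the two definitions of $v_j$ match across $\Gamma_{lj}$, and that $v_j-\alpha u_j\in V_j^0$. Therefore $v_j\in V_j$ and
\[
\re t_j(u_j,v_j)=\alpha\re t_j(u_j,u_j)\ge0 .
\]
The port terms are nonnegative as well, since $v_j=u_j$ there.

\smallskip\noindent\textbf{Step 4: the estimate.}
Let $z=\mathsf U[\mathsf L]u$ on $O$. By \eqref{eq:decouple}, the contribution of $O$ to \eqref{eq:coupled} is
\[
a_O(\mathsf U^{-1}z,\mathsf U^*[\Psi]z)=a_O(z_1,[e^{2\xi\varphi}]z_1)+a_O(z_2,[e^{-2\xi\varphi}]z_2).
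\]
By Lemma~\ref{lem:weight}, its real part is at least $e^{-2\eta}(1-\xi/\eta)\|z\|_O^2$. By \eqref{eq:mult}, we have $\|u\|_O\le C\|z\|_O$ and $\|v\|_O\le C\|u\|_O$, where $C$ also depends on an upper bound for $\alpha+\alpha^{-1}$. Outside the overlaps, the real part of the volume term is the squared norm of $u_j$. Taking real parts in \eqref{eq:coupled} thus gives
\[
(\eta-\xi)\|\bu\|^2\le C\|g\|_X\|\bu\| .
\]
Since $f=g+\tau\cS f$, we deduce from \eqref{eq:Sbound} that $\|f\|_X\le C(\eta-\xi)^{-1}\|g\|_X$.

So $I-\tau\cS$ is bounded below for every $\tau\in\cE_\eta$. A norm limit of invertible operators that is bounded below is invertible. The set of $\tau\in\cE_\eta$ for which $I-\tau\cS$ is invertible is therefore closed in $\cE_\eta$. It is also open and contains $0$, so it is all of $\cE_\eta$. This proves the spectral inclusion.

Finally, for $\tau$ as in \eqref{eq:resolvent}, the two meanings of $\xi$ agree by \eqref{eq:xi}. Such points $\tau$ are at distance at least $\cosh(\eta/2)-1$ from $\pm1$, so $\alpha+\alpha^{-1}$ is bounded in terms of $\eta$. \qed
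\end{proof}

\subsubsection{Convergence of GMRES}

With sums over $m\in\mathbb Z$, define
\begin{equation}\label{eq:Phi}
\Phi(\cos z)=\frac{\sum_{m\ \rm odd}e^{-\eta m^2+\imath mz}}{\sum_{m\ \rm even}e^{-\eta m^2+\imath mz}},\qquad\rho(\eta)=\Phi(1).
\end{equation}
This is the classical conformal map of $\cE_\eta$ onto the unit disc, due to H.~A.~Schwarz; see \cite{Szego}. We check the properties that we need.

The numerator and the denominator are the Jacobi functions $\vartheta_2(z)$ and $\vartheta_3(z)$ with nome $e^{-4\eta}$. They are even and $2\pi$-periodic. Their zeros are simple and lie at $\pi/2$ and $\pi/2+2\imath\eta$ respectively, modulo $\pi\mathbb Z+4\imath\eta\mathbb Z$ \cite[Ch.~XXI]{WW}. Hence $\Phi$ is holomorphic near $\overline\cE_\eta$, and its only zero there is a simple zero at $0$.

For $z=t+\imath\eta$, the substitution $m\mapsto-1-m$ shows that the numerator is $e^{-\imath t}$ times the conjugate of the denominator. Thus $|\Phi|=1$ on $\partial\cE_\eta$, and $0<\rho(\eta)<1$.

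\begin{theorem}[Uniform GMRES bound]\label{thm:gmres}
Under the assumptions of Theorem~\ref{thm:spec}, there are polynomials $p_n$ depending only on $\eta$, with $\deg p_n\le n$ and $p_n(1)=1$, such that for all $n\ge1$
\[
\|p_n(\cS)\|\le C(\eta,\Lambda)\,n\,\rho(\eta)^n .
\]
In particular, the GMRES residuals satisfy $\|r^n\|_X\le Cn\rho(\eta)^n\|r^0\|_X$. The stationary iteration satisfies $\|\cS^n\|\le Cn(\sinh\eta)^{-n}$.
\end{theorem}

\begin{proof}
We use Faber polynomials, as is customary for such estimates \cite{Eiermann}. Let
\[
P_n(\lambda)=\operatorname*{Res}_{\tau=0}\ \frac{1}{\tau\,\Phi(\tau)^n\,(1-\tau\lambda)} .
\]
This is a polynomial of degree $n$. Take $\xi=\eta(1-\frac1{2n})$. By Theorem~\ref{thm:spec} and the residue theorem,
\begin{align*}
P_n(\cS)&=\frac1{2\pi\imath}\oint_{\partial\cE_\xi}\Phi(\tau)^{-n}(I-\tau\cS)^{-1}\frac{d\tau}\tau,\\
P_n(1)&=\rho(\eta)^{-n}+\frac1{2\pi\imath}\oint_{\partial\cE_\xi}\frac{\Phi(\tau)^{-n}}{1-\tau}\frac{d\tau}\tau .
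\end{align*}
On $\partial\cE_\xi$ we have $|\Phi|\ge1-C/n$. So, for $n\ge n_0(\eta)$, the factor $\Phi^{-n}$ is uniformly bounded, $\|P_n(\cS)\|\le Cn$ by \eqref{eq:resolvent}, and $|P_n(1)|\ge\frac12\rho(\eta)^{-n}$. Take $p_n=P_n/P_n(1)$ for these $n$, and $p_n=1$ for the others.

For the last claim, replace $\Phi(\tau)$ by $\tau$ in the first integral, which then equals $\cS^n$, and use $|\tau|\ge\sinh\xi$. \qed
\end{proof}

The same bound applies to GMRES as it is usually implemented.

\begin{corollary}[ORAS with the Euclidean inner product]\label{cor:euclid}
In the discrete case of Theorem~\ref{thm:spec}, assume also that the mesh is quasi-uniform. Then the residual vectors of GMRES for $AM_{ORAS}^{-1}$ satisfy
\[
|r^n|_2\le C\Big(1+\frac1{|k|h}\Big)\,n\,\rho(\eta)^n\,|r^0|_2 ,
\]
where $C$ also depends on the quasi-uniformity constant.
\end{corollary}

\begin{proof}
By an inverse inequality,
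\[
k_d\|v\|_{0,\Omega_j}^2\le\|v\|_{\Omega_j}^2\le Ck_d\big(1+(|k|h)^{-2}\big)\|v\|_{0,\Omega_j}^2 .
\]
The $L^2$ norm is equivalent to a fixed multiple of the Euclidean norm of the coefficients. Each unknown belongs to one or two subdomains. Hence $\|\mathcal Rb\|_X$ is equivalent to a fixed multiple of $|b|_2$, with constants whose ratio is at most $C(1+1/(|k|h))$. Now apply Proposition~\ref{prop:res} and Theorem~\ref{thm:gmres}. \qed
\end{proof}

\subsection{The bounds are attained}

We now return to modes in a straight guide. Fix $k_d$ and $\delta$, set $\eta=k_d\delta$, and let $k_r\to\infty$. Take $\mu=I$, $\Sigma=\emptyset$, and
\[
\Omega=(-b,b)\times(0,1)^2,\qquad\Omega_1=\Omega\cap\{x<\delta/2\},\qquad\Omega_2=\Omega\cap\{x>-\delta/2\}.
\]
Let $\chi_1=1-\chi_2$ be a fixed smooth function of $x$ that varies only in $|x|<\delta/4$. We consider two configurations.
\begin{enumerate}
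\item[(a)] \textbf{PEC transmission.} Here $\varepsilon=I$ and $b=\delta/2+\pi/(2k_r)$.
\item[(b)] \textbf{Impedance transmission.} Let $\nu=k_r^{1/2}$, $d=\pi/(2\nu k_r)$ and $b=\delta/2+2d$. Here $\varepsilon=I$ for $|x|<\delta/2-d$, and $\varepsilon=\nu^2I$ elsewhere.
\end{enumerate}
In (b), the dielectric layers act as quarter-wave transformers, which make the impedance condition reflect like a conductor. For large $k_r$, both configurations satisfy the assumptions of Theorem~\ref{thm:spec} with fixed $\eta$ and $\Lambda$.

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the continuous problems (a) and (b), every point of $\partial\cK_\eta$ is a limit of eigenvalues of $\cS$ as $k_r\to\infty$. Moreover, there are smooth currents, depending on $k_r$, for which GMRES with zero initial guess satisfies
\[
\liminf_{k_r\to\infty}\frac{\|r^n\|_X}{\|r^0\|_X}\ge\rho(\eta)^n\qquad\text{for every }n .
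\]
\end{theorem}

\begin{proof}
\textbf{Modal eigenvectors.}
For an integer $m\ge1$, the field $e(x)\sin(m\pi y)\,\mathbf e_z$ satisfies the PEC condition on the side walls. It solves the homogeneous Maxwell equation if $e$ is $C^1$ and
\[
e''+(k^2\varepsilon-m^2\pi^2)e=0 .
\]
Let $e$ be a nonzero solution with $e(-b)=0$. Let $\bfE_1$ and $\bfE_2$ be the fields on $\Omega_1$ and $\Omega_2$ with profiles $e(x)$ and $e(-x)$. Define
\[
\lambda_m=\frac{e(-\delta/2)}{e(\delta/2)}\ \text{ in case (a)},\qquad
\lambda_m=\frac{(-e'-\imath ke)(-\delta/2)}{(e'-\imath ke)(\delta/2)}\ \text{ in case (b)}.
\]
The denominators are nonzero because the local problems are well posed.

The field $\widetilde\bfE=\chi_1\bfE_1+\chi_2\bfE_2\ne0$ solves \eqref{eq:pb} with a smooth current $\mathbf J_m=g_m(x)\sin(m\pi y)\mathbf e_z$, where $g_m\ne0$ is supported in $|x|\le\delta/4$. Integration by parts gives
\[
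\int\mathbf J_m\cdot\bar v=c_{O_{12}}^{\chi_1}(\bfE_1-\bfE_2,v)\qquad\text{for }v\in V_1\text{ or }v\in V_2 .
\]
Let $f^m\in X$ consist of the restrictions of $\mathbf J_m$. By the definition of $\lambda_m$, the fields $u_j=\widetilde\bfE-\lambda_m\bfE_j$ satisfy the homogeneous transmission conditions. They are therefore the local solutions for $f^m$. Since $u_1-u_2=-\lambda_m(\bfE_1-\bfE_2)$, formula \eqref{eq:S} gives
\[
\cS f^m=\lambda_mf^m .
\]
The Riesz representative of $f^m_j$ for $\langle\cdot,\cdot\rangle_{\Omega_j}$ is found by solving an ordinary differential equation, and again has the form $w(x)\sin(m\pi y)\mathbf e_z$. Hence the $f^m$ are mutually orthogonal in $X$.

\smallskip\noindent\textbf{Asymptotics of the eigenvalues.}
Fix $m_*$ with $m_*^2\pi\delta>4$, and consider $1\le m\le m_*k_r^{1/2}$. All the estimates below are uniform in this range. The axial wave number in the empty part of the guide is
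\begin{equation}\label{eq:beta}
\beta=\sqrt{k^2-m^2\pi^2}=k-\frac{m^2\pi^2}{2k_r}+o(1).
\end{equation}
In particular, $|\cos\beta\delta|\ge\sinh\eta-o(1)$. We claim that
\begin{equation}\label{eq:lam}
\lambda_m=\frac1{\cos\beta\delta}+o(1).
\end{equation}
In case (a) this is immediate, since $e=\sin\beta(x+b)$ and $\beta(b-\delta/2)\to\pi/2$.

In case (b), let $\tilde\beta=\sqrt{\nu^2k^2-m^2\pi^2}$. Then $\tilde\beta d=\pi/2+O(1/k_r)$ and $\tilde\beta/\beta\sim\nu$. Across a dielectric layer of thickness $d$, the vector $(\tilde\beta e,e')$ is mapped to $(e',-\tilde\beta e)$, up to a relative error $O(1/k_r)$. Normalize this vector to $(0,-1)$ at $x=-b$. It equals $(0,1)+O(1/k_r)$ at $x=-\delta/2$, and $(1,0)+O(1/k_r)$ at $x=-\delta/2+d$.

In the empty part, the vector $(\tilde\beta e,\tilde\beta e'/\beta)$ starts from $(1,0)+O(\nu/k_r)$ and is rotated through the complex angle $\beta(\delta-2d)=\beta\delta+o(1)$. So $(\tilde\beta e,e')=(\cos\beta\delta,0)+o(1)$ at $x=\delta/2-d$, and $(\tilde\beta e,e')=(0,-\cos\beta\delta)+o(1)$ at $x=\delta/2$. Since $k/\tilde\beta\to0$, this proves \eqref{eq:lam}.

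By \eqref{eq:beta}, $\im\beta\delta\to\eta$. As $m$ varies, $\re\beta\delta$ sweeps an interval of length greater than $2\pi$ in steps of size $o(1)$. Hence the set $\{\lambda_m\}$ converges to $\partial\cK_\eta$ in the Hausdorff distance.

\smallskip\noindent\textbf{Lower bound for GMRES.}
Let $\omega$ be the image under $\tau\mapsto1/\tau$ of the harmonic measure of $\cE_\eta$ at $\tau=1$. It is a probability measure with support $\partial\cK_\eta$. If $\deg p\le n$, the function $\Phi(\tau)^np(1/\tau)$ is holomorphic near $\overline\cE_\eta$. Its squared modulus is subharmonic, so
\begin{equation}\label{eq:BW}
\rho(\eta)^{2n}|p(1)|^2\le\int|p|^2\,d\omega .
\end{equation}
Choose weights $\omega_m\ge0$ with sum $1$ such that the measure with masses $\omega_m$ at the points $\lambda_m$ converges weakly to $\omega$. Take $r^0=\sum_m\omega_m^{1/2}f^m/\|f^m\|_X$. By orthogonality, $\|r^0\|_X=1$ and
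\[
\|p(\cS)r^0\|_X^2=\sum_m\omega_m|p(\lambda_m)|^2 .
\]
On the polynomials of degree at most $n$, these quadratic forms converge to the positive definite form $\int|p|^2d\omega$. They are therefore at least $(1-o(1))\int|p|^2d\omega$, uniformly in $p$. We conclude with \eqref{eq:BW}. \qed
\end{proof}

Theorems~\ref{thm:gmres} and~\ref{thm:sharp} together place the worst relative residual after $n$ steps between $\rho(\eta)^n$ and $Cn\rho(\eta)^n$. Also, $\cK_\eta\setminus\{0\}$ is the union of the curves $\partial\cK_\xi$ with $\xi\ge\eta$. So $\cK_\eta$ is the closure of the union of the spectra of all admissible continuous problems with $k_d\delta\ge\eta$.

\begin{corollary}[Thresholds]\label{cor:thr}
Consider the continuous problems of Theorem~\ref{thm:spec} with $k_d\delta=\eta$.
\begin{enumerate}
\item[(i)] The supremum of the spectral radius of $\cS$ is $1/\sinh\eta$. The stationary iteration converges for all these problems if $\eta>\log(1+\sqrt2)$, and diverges for some of them if $\eta<\log(1+\sqrt2)$.
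\item[(ii)] If $\eta<\frac12\log3$, then for some of these problems the field of values of $I-\cS$ contains $0$, whatever the inner product.
\item[(iii)] The worst-case GMRES factor satisfies $\rho(\eta)\sim2e^{-\eta}$ as $\eta\to\infty$, and $1-\rho(\eta)\sim4e^{-\pi^2/(4\eta)}$ as $\eta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) holds because the minor semi-axis of $\cE_\eta$ is $\sinh\eta$. For (ii), note that
\[
\re\frac1{\cos(t+\imath\eta)}=\frac{\cosh\eta\,\cos t}{\sinh^2\eta+\cos^2t}.
\]
At $\cos t=\sinh\eta$ this equals $\frac12\coth\eta>1$. The set $\cK_\eta$ is symmetric under conjugation and contains a neighborhood of $0$, so $1$ is interior to its convex hull. By Theorem~\ref{thm:sharp}, $1$ is a convex combination of eigenvalues of $\cS$ for large $k_r$. The claim follows from the convexity of the field of values.

The first part of (iii) follows from \eqref{eq:Phi}. The second follows from Poisson summation, which gives
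\[
\rho(\eta)=\sum_{m\in\mathbb Z}(-1)^me^{-\pi^2m^2/(4\eta)}\Big/\sum_{m\in\mathbb Z}e^{-\pi^2m^2/(4\eta)} .
\]
\qed
\end{proof}

\subsection{Threefold overlaps}

Condition (i) of Definition~\ref{def:nocross} cannot be dropped. Consider the empty guide $\Omega=(1,N+3)\times(0,1)^2$, with $\Omega_j=(j,j+3)\times(0,1)^2$ and PEC conditions on $\partial\Omega$ and on the interfaces. Let the $\chi_j$ be functions of $x$ with uniformly bounded derivatives and $\chi_j(j+1)=1$. The Schwarz error operator $T$ maps $\bfE$ to $\sum_j\chi_j\bfE_j$, where $\bfE_j$ is the homogeneous solution in $\Omega_j$ with the same tangential trace as $\bfE$.

\begin{proposition}[Loss of weak scalability]\label{prop:triple}
Let $\beta=\pi/2+\imath/4$ and $k=\sqrt{\beta^2+\pi^2}$, so that $k_d>0$. There is $c>0$ with the following property. For every $N\ge30$ there is a field $\bfE^0\ne0$ such that
\[
\|p(T)\bfE^0\|_\Omega\ge c\,\|\bfE^0\|_\Omega\qquad\text{whenever }\deg p\le N/5,\ p(1)=1 .
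\]
\end{proposition}

\begin{proof}
The operator $T$ preserves the fields $e(x)\sin(\pi y)\mathbf e_z$. Set $\gamma=\cos\beta$. Solving the local problem in $\Omega_{i-1}$ gives, at the integers $2\le i\le N+1$,
\[
(Te)(i)=\frac{e(i-1)\sin2\beta+e(i+2)\sin\beta}{\sin3\beta}=\frac{2\gamma\,e(i-1)+e(i+2)}{4\gamma^2-1}.
\]
The symbol $t(z)=(2\gamma z^{-1}+z^2)/(4\gamma^2-1)$ satisfies
\[
t(z)-1=\frac{(z-e^{\imath\beta})(z-e^{-\imath\beta})(z+2\gamma)}{(4\gamma^2-1)\,z}.
\]
Since $|2\gamma|=2\sinh\frac14<1$, the function $t-1$ has winding number one on the unit circle. For any polynomial with $p(1)=1$, the function $(p(t)-1)t'/(t-1)$ is an exact derivative. Hence
\[
\frac1{2\pi\imath}\oint_{|z|=1}p(t(z))\,\frac{t'(z)}{t(z)-1}\,dz=1 .
\]
By the Cauchy--Schwarz inequality, the $L^2$ norm of $p\circ t$ on the circle is bounded below independently of $p$.

Let the profile $e^0$ of $\bfE^0$ be the hat function at the integer $\lfloor N/2\rfloor$. During $N/5$ steps, the nonzero values at the integers do not reach the ends of the guide. These values of $p(T)e^0$ are therefore the Fourier coefficients of $p\circ t$, up to reindexing. Parseval's identity and the inequality $\sum_i|e(i)|^2\le C\|e\|_{H^1}^2$ complete the proof. \qed
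\end{proof}

\subsection{Illustration of the convergence factors}

Table~\ref{tab:rho} evaluates the two worst-case factors. They are close under strong damping, and differ most below the threshold $\log(1+\sqrt2)\approx0.881$.

\begin{table}[h]
\centering
\caption{Worst-case convergence factors without cross points.}\label{tab:rho}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$\eta=k_d\delta$&0.25&0.5&0.75&1&2\\
\hline
Stationary iteration, $1/\sinh\eta$&3.96&1.92&1.22&0.851&0.276\\
GMRES, $\rho(\eta)$&0.9998&0.972&0.861&0.710&0.270\\
\hline
\end{tabular}
\end{table}

\paragraph{Interpretation.}
For strips with impedance conditions, as in \cite{DTT}, Corollary~\ref{cor:euclid} proves that the discrete solver is weakly scalable for each $k_d>0$. At a fixed number of points per wavelength and bounded $\Lambda$, it also gives independence of $k_r$, provided that $k_d\delta$ stays bounded below. By Corollary~\ref{cor:thr}(ii), a bound on the field of values of the preconditioned operator could not cover the whole class for small $\eta$.

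The factor $\rho(\eta)$ is a worst case over media and transmission conditions. For impedance conditions in an empty guide with thin overlap, the iteration counts reported in \cite{DTT} are far smaller than it predicts.

\section{A faster iteration with the same local solves}\label{sec:fast}

Theorem~\ref{thm:sharp} and Proposition~\ref{prop:triple} apply to every Krylov acceleration of the Schwarz method. To do better, one has to combine the local solutions differently. We embed the global problem in a system made of the local problems and an accretive coupling that acts element by element. We then apply the Peaceman--Rachford splitting \cite{LM}. The contraction mechanism is related to that of Despr\'es' non-overlapping method \cite{Despres} and to convergent Born series \cite{Singer,OLV}.

In this section, cross points are allowed. We assume only that each point of $\Omega$ lies in at most $m_0$ subdomains. The length $\delta$ enters through \eqref{eq:pou} and \eqref{eq:eta} alone. Set
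\[
\theta_j=\chi_j\Big(\sum_l\chi_l^2\Big)^{-1/2},\qquad\text{so that}\quad\sum_j\theta_j^2=1,\quad|\nabla\theta_j|\le C(m_0)\Lambda/\delta .
\]

\paragraph{Broken spaces.}
In the discrete case, let $\cH(D)$ be the space of elementwise N\'ed\'elec fields on $D$, with no continuity or boundary conditions and with the curl taken elementwise. In the continuous case, let $\cH(D)$ be the space of pairs $(u,w)\in L^2(D)^6$, where $w$ takes the place of $\curl u$ and
\[
[\psi](u,w)=(\psi u,\ \psi w+\nabla\psi\times u).
\]
The forms $a_D$, $\langle\cdot,\cdot\rangle_D$ and $c_D^\psi$ extend to $\cH(D)$. Lemma~\ref{lem:mult} still holds, since its proof is elementwise or pointwise. Let $\mathbb H=\prod_j\cH(\Omega_j)$, with the sum of the local inner products.

\paragraph{The coupling operator.}
Define $Q:\cH(\Omega)\to\mathbb H$ and $Q':\mathbb H\to\cH(\Omega)$ by
\[
Qu=([\theta_j]u)_j,\qquad Q'\bu=\sum_j[\theta_j]u_j .
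\]
Then $Q'Q=I$, so the range of $Q$ is closed. Let $\cP$ be the orthogonal projection onto this range. Define the operators $\cB$ and $\cW$ on $\mathbb H$ by
\begin{equation}\label{eq:W}
\langle\cB\bu,\bv\rangle=\sum_jc_{\Omega_j}^{\theta_j}(u_j,Q'\cP\bv),\qquad\cW=I+\cB-(I-\cP)\cB^* .
\end{equation}
All these operators act pointwise in the continuous case and elementwise in the discrete case. In the latter, $\cW$ is block diagonal, with one block per element, of size at most $m_0$ times that of an element matrix. It is computed from the element matrices and the values $\theta_j(x_i)$, and it is the identity outside the overlaps.

\begin{definition}[Iteration with elementwise coupling]
Let $s\ge1$. For $\by\in\mathbb H$, let $\cG_s\by=\bu\in\prod_jV_j$ solve the independent local problems
\begin{equation}\label{eq:G}
a_j(u_j,v)+(s-1)\langle u_j,v\rangle_{\Omega_j}=\langle y_j,v\rangle_{\Omega_j}\qquad\forall v\in V_j .
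\end{equation}
Write the source as $F=\langle f,\cdot\rangle_\Omega$ with $f\in\cH(\Omega)$, and set $\bff=(Q')^*f$. Starting from $\by^0=0$, compute
\begin{equation}\label{eq:new}
\bu^n=\cG_s\by^n,\qquad
\by^{n+1}=\by^n+2s(\cW+s)^{-1}\big(\bff-\by^n-(\cW-s)\bu^n\big),
\end{equation}
and set $\bfE^n=Q'\bu^n\in V$.
\end{definition}

Each step takes one solve per subdomain and an exchange of data on the overlaps. For $s=1$, the local matrices are the matrices $A_j$ of ORAS. For $s>1$, their volume dissipation is multiplied by $s$.

\begin{theorem}[Polynomial dependence on the attenuation]\label{thm:fast}
Assume that the cover has multiplicity at most $m_0$, that the transmission conditions are passive, that $|k|\delta\ge1$, and that $\eta\le1$ satisfies \eqref{eq:eta}. Then, in both the continuous and the discrete case, the map $\by^n\mapsto\by^{n+1}$ is a contraction of $\mathbb H$ with factor at most
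\[
q_s=1-\frac{c\,s}{(s+1/\eta)^2},
\]
and the solution $\bfE$ of \eqref{eq:pb} satisfies
\[
\|\bfE-\bfE^n\|_\Omega\le C\eta^{-1}q_s^n\,\|f\|_\Omega .
\]
In particular, $q_1\le1-c\eta^2/4$ and $q_{1/\eta}=1-c\eta/4$. The constants $c,C>0$ depend only on $m_0$ and $\Lambda$ and, in the discrete case, on the shape regularity, the order and $c_*$.
\end{theorem}

\begin{proof}
\textbf{The coupling is bounded and accretive.}
By \eqref{eq:mult}, the bound $|k|\delta\ge1$ and the finite multiplicity, there is $C_Q\ge1$ with $\|Q\|,\|Q'\|\le C_Q$. By \eqref{eq:comm}, $\|\cB\|\le C/\eta$, and hence $\|\cW\|\le C/\eta$.

Let $\bu\in\mathbb H$ and $u=Q'\cP\bu$, so that $\cP\bu=Qu$. From \eqref{eq:W} and $\sum_j\theta_j^2=1$,
\[
\re\langle(\cW-I)\bu,\bu\rangle=\re\langle\cB\cP\bu,\bu\rangle
=\re\sum_jc_{\Omega_j}^{\theta_j}([\theta_j]u,u)=\|u\|_\Omega^2-\|Qu\|^2 .
\]
Therefore
\begin{equation}\label{eq:accr}
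\re\langle\cW\bu,\bu\rangle=\|(I-\cP)\bu\|^2+\|u\|_\Omega^2\ge C_Q^{-2}\|\bu\|^2 .
\end{equation}
In particular, $\cW+s$ is invertible.

\smallskip\noindent\textbf{Contraction.}
The linear part of \eqref{eq:new} is
\[
(\cW+s)^{-1}(\cW-s)(I-2s\cG_s).
\]
Testing \eqref{eq:G} with its solution and using passivity gives $\re\langle\by,\cG_s\by\rangle\ge s\|\cG_s\by\|^2$. It follows that $\|\cG_s\|\le1/s$ and $\|I-2s\cG_s\|\le1$. By \eqref{eq:accr},
\begin{align*}
\|(\cW-s)\bu\|^2&=\|(\cW+s)\bu\|^2-4s\re\langle\cW\bu,\bu\rangle\\
&\le\Big(1-\frac{4s\,C_Q^{-2}}{(s+\|\cW\|)^2}\Big)\|(\cW+s)\bu\|^2 .
\end{align*}
Since $\cW-s$ commutes with $(\cW+s)^{-1}$, this gives the factor $q_s$.

\smallskip\noindent\textbf{Identification of the limit.}
Let $\by$ be the fixed point and $\bu=\cG_s\by$. Then $\by=\bff-(\cW-s)\bu$, and \eqref{eq:G} becomes
\begin{equation}\label{eq:fix}
\sum_ja_j(u_j,v_j)+\langle(\cW-I)\bu,\bv\rangle=\langle\bff,\bv\rangle\qquad\forall\bv\in\prod_jV_j .
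\end{equation}
Take $\bv=Qv$ with $v\in V$. The terms $t_j$ vanish because $[\theta_j]v\in V_j^0$. Since $\cP\bv=\bv$,
\[
\langle(\cW-I)\bu,\bv\rangle=\langle\cB\bu,\bv\rangle=a_\Omega(Q'\bu,v)-\sum_ja_{\Omega_j}(u_j,[\theta_j]v).
\]
Also, $\theta_j=1$ on the ports of $\Omega_j$, and $\langle\bff,Qv\rangle=F(v)$. So \eqref{eq:fix} reduces to $a(Q'\bu,v)=F(v)$, which means that $Q'\bu=\bfE$.

Finally, \eqref{eq:fix} with $\bv=\bu$ and \eqref{eq:accr} give $\|\bu\|\le C_Q^2\|\bff\|$. Hence $\|\by\|\le C(s+1/\eta)\|f\|_\Omega$, and
\[
\|\bfE-\bfE^n\|_\Omega\le C_Q\,s^{-1}\|\by-\by^n\|\le C\eta^{-1}q_s^n\|f\|_\Omega .
\]
\qed
\end{proof}

\begin{remark}[The order $1/\eta$]
Consider a long empty guide cut into slices of length comparable to $\delta$, with a source that excites the first mode. At high frequency, this mode decays at a rate close to $k_d$ along the guide. A method that enlarges the support of its iterate by a bounded number of slices per step therefore leaves a relative error of order at least $e^{-Cn\eta}$ after $n$ steps. For such methods, the factor $1-c\eta$ cannot be improved beyond the value of $c$.
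\end{remark}

\paragraph{Overall interpretation.}
On the problems of Theorem~\ref{thm:sharp}, for small $\eta$ and large $k_r$, GMRES with the Schwarz preconditioner needs a number of iterations per digit of order $e^{\pi^2/(4\eta)}$. With the same local solves, iteration \eqref{eq:new} needs $O(\eta^{-2})$. On the decomposition of Proposition~\ref{prop:triple}, the first method is not weakly scalable, while the second is. These are worst-case statements. We have not compared the two methods numerically, and we do not know whether the order $\eta^{-2}$ is optimal when the local matrices are left unchanged.

\end{document}
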